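# Bounding Risk Premia with a Single Matrix Majorant for Portfolio Tracking

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How much extra risk does an investor bear for not knowing which portfolio will be efficient next week? The answer depends first on how risk is priced. Markowitz used the variance [10], which suits Gaussian returns. Nock, Magdalou, Briys and Nielsen showed that, for exponential families of returns, the variance gives way to a Bregman divergence, first with vector allocations [11] and then with matrix allocations [12]. The main theorem of [12], its Theorem 2, answers the question for an on-line algorithm. It bounds the algorithm's total risk premium by that of a shifting sequence of reference portfolios, plus penalties for the size of the references, for their shifts, and for renormalizations. We call it the *tracking theorem*.

The argument in [12] follows the usual method for shifting bounds [5, 8], which monitors a divergence between the reference and the learner from one period to the next. It uses Legendre duality for Schatten norms, a second-order matrix expansion, the Bauer–Fike theorem and a case analysis of renormalization. There are general analyses of matrix learning [7] and of shifting regret [4], but the customary shortcut through strong convexity is unavailable: the generator is a squared Schatten $q$-norm with $q>2$. We know of no other proof of the tracking theorem.

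Our first contribution is a proof that needs none of these tools. We write down one matrix that dominates all the references, and apply Hölder's inequality to it. The construction is borrowed from analysis. Bounding a supremum by the variation of a square is the Sobolev device used by Gallagher [3]. Replacing a supremum of operators by a common majorant comes from Pisier [13] and Junge [6]. The two ideas are combined, in continuous time, in [9, Corollary 4.2]. What we add is their use for the tracking theorem, which yields a bound for every learning rate and every horizon, with no renormalization penalty.

Our second contribution is a correction: **the tracking theorem is false exactly as printed**, so some change to its statement is unavoidable. Consider $d$ stocks, $T$ periods and learning rate $\eta_a$, and suppose for this overview that the renormalization exponent $r$ is at most $q$. Under the hypotheses of [12], our bound implies the printed inequality whenever $\eta_aT\ge d$. We give counterexamples for all even $d$ and all $T\ge2$ with $\eta_aT\le10^{-5}d$. The case $r>q$ is covered as well, and there one printed coefficient also needs correcting.

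Sect. 2 builds the majorant, and Sect. 3 recalls the model. Sect. 4 proves the bound. Sect. 5, on which the proof does not depend, gives the counterexamples and compares the two arguments. Sect. 6 concludes.

## 2 Matrix Majorants

Bold capitals denote real symmetric $d\times d$ matrices, and $\langle\mathbf L,\mathbf N\rangle\doteq\mathrm{Tr}(\mathbf{LN})$. We write $\mathbf L\preceq\mathbf N$ when $\mathbf N-\mathbf L$ is positive semi-definite. The matrix $|\mathbf L|\doteq(\mathbf L^2)^{1/2}$ satisfies $|\mathbf L|\succeq\mathbf L$ and $|\mathbf L|\succeq0$. If $\mathbf L,\mathbf N\succeq0$, then $\langle\mathbf L,\mathbf N\rangle\ge0$.

For any square matrix, $\|\cdot\|_k$ is the $\ell_k$ norm of its singular values (a quasi-norm if $k<1$). Throughout, $q>2$ and $1/p+1/q=1$. We use the triangle inequality for $k\ge1$, and Hölder's inequality in the forms [1, Sect. IV.2]

$$
\langle\mathbf L,\mathbf N\rangle\le\|\mathbf L\|_p\|\mathbf N\|_q,
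\qquad
\|\mathbf{LN}\|_{q/2}\le\|\mathbf L\|_q\|\mathbf N\|_q. \tag{1}
$$

The following lemma says that a sequence which shifts little has a small majorant.

**Lemma 1.** *Let $\mathbf O_0,\dots,\mathbf O_T$ satisfy $\|\mathbf O_t\|_q\le c$. There is a matrix $\mathbf U$ such that $\mathbf O_t\preceq\mathbf U$ for all $t$, and*

$$
\|\mathbf U\|_q^2\le\|\mathbf O_T\|_q^2+2c\sum_{t=0}^{T-1}\|\mathbf O_{t+1}-\mathbf O_t\|_q. \tag{2}
$$

*Proof.* Let $\mathbf U\succeq0$ be defined by

$$
\mathbf U^2\doteq\mathbf O_T^2+\sum_{t=0}^{T-1}\left|\mathbf O_t^2-\mathbf O_{t+1}^2\right|.
$$

Telescoping gives $\mathbf O_t^2\preceq\mathbf U^2$. Hence $\mathbf O_t\preceq\mathbf U$, by the classical argument for monotonicity of the square root: if $\mathbf O_tv=\mathbf Uv+\mu v$ with $\mu>0$ and $v\ne0$, then $\|\mathbf O_tv\|_2^2>\|\mathbf Uv\|_2^2$, a contradiction.

For (2), apply the triangle inequality to $\|\mathbf U\|_q^2=\|\mathbf U^2\|_{q/2}$, and then apply (1) to each of the two products in

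$$
\mathbf O_t^2-\mathbf O_{t+1}^2=\mathbf O_t(\mathbf O_t-\mathbf O_{t+1})+(\mathbf O_t-\mathbf O_{t+1})\mathbf O_{t+1}. \qquad\square
$$

## 3 Risk Premia in the Mean-Divergence Model

We recall the model of [12]. A strictly convex differentiable generator $\psi$ on symmetric matrices defines the divergence

$$
D_\psi(\mathbf L\|\mathbf N)\doteq\psi(\mathbf L)-\psi(\mathbf N)-\langle\mathbf L-\mathbf N,\nabla_\psi(\mathbf N)\rangle\ge0.
$$

All arguments are assumed to lie in the domain of $\psi$. Returns $\mathbf W$ have density $\exp(\langle\boldsymbol\Theta,\mathbf W\rangle-\psi(\boldsymbol\Theta))$ with respect to a base measure, so their mean is $\nabla_\psi(\boldsymbol\Theta)$. An allocation $\mathbf A$ earns $\langle\mathbf A,\mathbf W\rangle$, and the investor's utility is $-e^{-ax}$, with $a>0$.

Since $\mathrm E[e^{-a\langle\mathbf A,\mathbf W\rangle}]=e^{\psi(\boldsymbol\Theta-a\mathbf A)-\psi(\boldsymbol\Theta)}$, the certainty equivalent is $(\psi(\boldsymbol\Theta)-\psi(\boldsymbol\Theta-a\mathbf A))/a$. Subtracting it from the expected earnings gives the risk premium of [12, Theorem 1]:

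$$
\mathrm P_\psi(\mathbf A;\boldsymbol\Theta)=\frac1aD_\psi(\boldsymbol\Theta-a\mathbf A\|\boldsymbol\Theta).
$$

Its gradient in $\mathbf A$ is $\mathbf G(\mathbf A;\boldsymbol\Theta)\doteq\nabla_\psi(\boldsymbol\Theta)-\nabla_\psi(\boldsymbol\Theta-a\mathbf A)$. We need one property of the premium, the three-point identity [2], which is also used in [12]:

$$
\mathrm P_\psi(\mathbf A;\boldsymbol\Theta)-\mathrm P_\psi(\mathbf O;\boldsymbol\Theta)
=\langle\mathbf G(\mathbf A;\boldsymbol\Theta),\mathbf A-\mathbf O\rangle-\frac1aD_\psi(\boldsymbol\Theta-a\mathbf O\|\boldsymbol\Theta-a\mathbf A). \tag{3}
$$

Indeed, both sides expand to $\frac1a\big(\psi(\boldsymbol\Theta-a\mathbf A)-\psi(\boldsymbol\Theta-a\mathbf O)\big)+\langle\nabla_\psi(\boldsymbol\Theta),\mathbf A-\mathbf O\rangle$.

## 4 On-line Tracking in the Mean-Divergence Model

Fix $\eta_a,\ell,r>0$, market parameters $\boldsymbol\Theta_0,\dots,\boldsymbol\Theta_{T-1}$, and reference allocations $\mathbf O_0,\dots,\mathbf O_T$ with $\|\mathbf O_t\|_r\le\ell$. For $\mathbf N\succeq0$, the gradient of $\frac12\|\cdot\|_k^2$ is $g_k(\mathbf N)\doteq\|\mathbf N\|_k^{2-k}\mathbf N^{k-1}$, with $g_k(0)=0$. Algorithm $\mathcal A$ of [12] starts from $\mathbf A_0=0$ and performs two steps for $t=0,\dots,T-1$:

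- (Update) Choose $s_t\ge0$ so that $\boldsymbol\Delta_t\doteq s_t\mathbf I-\mathbf G(\mathbf A_t;\boldsymbol\Theta_t)$ is positive definite, and set $\mathbf A^u_{t+1}\doteq g_p(g_q(\mathbf A_t)+\eta_a\boldsymbol\Delta_t)$.
- (Renormalize) Set $\mathbf A_{t+1}\doteq\nu_{t+1}\mathbf A^u_{t+1}$, where $\nu_{t+1}\doteq\min\{1,\ell/\|\mathbf A^u_{t+1}\|_r\}$.

Both steps preserve positive semi-definiteness, so $\mathbf A_t\succeq0$. The standing assumption of [12] is that, for some $\delta>0$ and in each of these periods,

$$
D_\psi(\boldsymbol\Theta_t-a\mathbf O_t\|\boldsymbol\Theta_t-a\mathbf A_t)\ge\delta+as_t\mathrm{Tr}(\mathbf A_t-\mathbf O_t). \tag{i}
$$

We keep the constants of [12]. Among the matrices $\boldsymbol\Delta_t$ *and their partial sums* $\boldsymbol\Delta_0+\dots+\boldsymbol\Delta_t$, let $\lambda_*$ be the largest eigenvalue and $\rho_*$ the largest condition number. Let $\nu_*\doteq\min_t\nu_t$, and let $\mathbb T\doteq\{t:\nu_t<1\}$ index the renormalizations. Let $b\doteq1$ if $r\le q$ and $b\doteq d^{1/q-1/r}$ otherwise, so that $\|\cdot\|_q\le b\|\cdot\|_r$. Finally, abbreviate

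$$
R\doteq\sum_{t=0}^{T-1}\big(\mathrm P_\psi(\mathbf A_t;\boldsymbol\Theta_t)-\mathrm P_\psi(\mathbf O_t;\boldsymbol\Theta_t)\big),
\qquad
V\doteq\sum_{t=0}^{T-1}\|\mathbf O_{t+1}-\mathbf O_t\|_r,
$$

and $M\doteq(q-1)(1+\rho_*/\nu_*)^{q-2}>1$. The tracking theorem, as printed, asserts that (i) and

$$
\eta_a^2<\frac{2\delta}{aM\lambda_*^2\,d^{1-2/q}} \tag{4}
$$

imply

$$
R\le\frac1{\eta_a}\left(b\|\mathbf O_T\|_r^2+b^2\ell V+|\mathbb T|\,\ell^2\Big[d^{\frac{|q-r|}{qr}}-1\Big]^2\right). \tag{5}
$$

The following theorem assumes only (i). The learning rate is measured in it by

$$
\gamma\doteq\frac{a\,\eta_a\lambda_*^2\,d^{2-2/q}}{2T\delta},
\qquad\text{so that (4) is equivalent to}\qquad
\gamma<\frac{d}{M\eta_aT}. \tag{6}
$$

**Theorem 1.** *Under (i), for every $\eta_a>0$ and $T\ge1$, Algorithm $\mathcal A$ satisfies*

$$
R\le\frac{\gamma}{\eta_a}\left(\frac{b^2}{2}\|\mathbf O_T\|_r^2+b^2\ell V\right). \tag{7}
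$$

*Proof.* Take $\mathbf U$ from Lemma 1 with $c=b\ell$, so that $\|\mathbf U\|_q^2\le b^2\|\mathbf O_T\|_r^2+2b^2\ell V$. By (3) and (i),

$$
\mathrm P_\psi(\mathbf A_t;\boldsymbol\Theta_t)-\mathrm P_\psi(\mathbf O_t;\boldsymbol\Theta_t)
\le\langle\boldsymbol\Delta_t,\mathbf O_t-\mathbf A_t\rangle-\frac\delta a
\le\langle\boldsymbol\Delta_t,\mathbf U\rangle-\frac\delta a,
$$

where the second step uses $\boldsymbol\Delta_t\succeq0$ and $\mathbf O_t-\mathbf A_t\preceq\mathbf U$. The eigenvalues of $\sum_t\boldsymbol\Delta_t$ lie in $(0,\lambda_*]$, so its $p$-norm is at most $\lambda_*d^{1-1/q}$. Summing over $t$, then using (1) and $x-y\le x^2/(4y)$ for $y>0$, we get

$$
R\le\lambda_*d^{1-1/q}\|\mathbf U\|_q-\frac{T\delta}a
\le\frac{a\lambda_*^2d^{2-2/q}}{4T\delta}\|\mathbf U\|_q^2
=\frac{\gamma}{2\eta_a}\|\mathbf U\|_q^2. \qquad\square
$$

The printed inequality, with its exact constants, now follows by comparing coefficients.

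**Corollary 1.** *Assume (i). Inequality (5) holds in each of the following cases:*

1. *$\gamma\le\min\{1,2/b\}$;*
2. *condition (4) holds and $M\eta_aT\ge d\max\{1,b/2\}$;*
3. *$\gamma\le1$ and at least one renormalization occurs.*

*In the first two cases, it holds without its last term.*

*Proof.* Case 1 is immediate from (7), and Case 2 reduces to it by (6). In Case 3 we may assume $b>2$, so the bracket in (5) equals $b-1$. The claim then follows from $b^2/2\le b+(b-1)^2$, $\|\mathbf O_T\|_r\le\ell$ and $|\mathbb T|\ge1$. $\square$

Thus, under exactly the hypotheses of [12], inequality (7) holds with $d/(M\eta_aT)$ in place of $\gamma$. The experiments of [12] use $d=324$, $T=618$, $\eta_a=100$ and $r=1$. With these parameters, whenever (i) and (4) hold, the right-hand side of (7) is smaller than that of (5) by a factor of at least 190.

## 5 Discussion

We first show that the conditions in Corollary 1 cannot be dropped, and then locate the differences with the argument of [12]. The counterexample uses the exponential generator from Table 15.1 of [12] and a reference that never shifts.

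**Theorem 2.** *Let $\psi(\mathbf N)=\mathrm{Tr}\exp(\mathbf N)$, $a=1$, $q=3$ and $r\ge3$. Let $d$ be even, $T\ge2$, and $0<\eta_aT\le10^{-5}\sqrt b\,d$. There are a run of $\mathcal A$ and a constant positive definite reference for which (i) and (4) hold, $\gamma\le5202/\sqrt b$, and (5) fails.*

*Proof.* Write $\mathbf D(x,y)$ for the diagonal matrix with $d/2$ entries $x$ followed by $d/2$ entries $y$. Put

$$
n\doteq T-1,\qquad m\doteq2\sqrt b\ge2,\qquad u\doteq\frac1{\eta_ad^{1/3}},\qquad f(x)\doteq e^{-x}-1+x.
$$

For diagonal matrices, $\mathrm P_\psi(\mathbf A;\boldsymbol\Theta)=\langle e^{\boldsymbol\Theta},f(\mathbf A)\rangle$ and $\mathbf G(\mathbf A;\boldsymbol\Theta)=e^{\boldsymbol\Theta}(\mathbf I-e^{-\mathbf A})$. Take $\mathbf O_t=\mathbf O\doteq\mathbf D(1/2,m)$ for all $t$, and

$$
\begin{aligned}
e^{\boldsymbol\Theta_t}&=\frac u{nm}\mathbf I, & s_t&=\frac un+\frac u{nm}\big(1-e^{-t/n}\big)\qquad(t<n),\\
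e^{\boldsymbol\Theta_n}&=u\,\mathbf D(50,1/m), & s_n&=50u.
\end{aligned}
$$

Choose $\ell\ge\|\mathbf O\|_r$ so large that no renormalization occurs.

*The run.* For $x\ge0$ we have $g_3(x\mathbf I)=d^{-1/3}x\mathbf I$ and $g_{3/2}(x\mathbf I)=d^{1/3}x\mathbf I$. By induction, $\boldsymbol\Delta_t=(u/n)\mathbf I$ for $t<n$ and $\mathbf A_t=(t/n)\mathbf I$ for $t\le n$. The last update is

$$
\boldsymbol\Delta_n=u\,\mathbf D\big(50/e,\;50-(1-1/e)/m\big).
$$

Its eigenvalues lie in $[18u,50u]$, and the sum of all updates is $u\mathbf I+\boldsymbol\Delta_n$. Therefore $\lambda_*\le51u$, $\rho_*\le3$, $\nu_*=1$ and $M\le8$.

*The hypotheses.* In each period, $s_t\ge u/T$ and $\mathrm{Tr}(\mathbf O-\mathbf A_t)\ge d(m/2-3/4)\ge dm/8$. With $\delta\doteq udm/(8T)$, the right-hand side of (i) is nonpositive, so (i) holds. Condition (4) follows from (6), because

$$
\gamma\le\frac{4\cdot51^2}{m}=\frac{5202}{\sqrt b}<\frac{10^5}{8\sqrt b}\le\frac d{M\eta_aT}.
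$$

*The premia.* We have $0\le f(x)\le x$ for $x\ge0$, and $f(1)-f(1/2)>0.26$. Each of the first $n$ periods thus contributes at least $-ud/n$ to $R$. The last one contributes

$$
\frac{ud}2\left(50\big(f(1)-f(1/2)\big)+\frac{f(1)-f(m)}m\right)\ge6ud.
$$

Hence $R\ge5ud$. Since $V=0$ and $\mathbb T=\emptyset$, the right-hand side of (5) is

$$
\frac{b\|\mathbf O\|_r^2}{\eta_a}\le\frac{bm^2d^{2/r}}{\eta_a}=\frac{4d^{2/3}}{\eta_a}=4ud<R. \qquad\square
$$

Taking $r=3$, so that $b=1$, shows that the thresholds $\gamma\le1$ and $M\eta_aT\ge d$ can in general be improved by at most an absolute constant. Taking $b\ge5202^2$ shows that $\gamma\le1$ alone does not give the printed coefficient $b$, so Case 3 of Corollary 1 needs its renormalization.

These failures correspond to three steps in [12], whose equations are numbered (15.x).

First, passing from (15.40) to (15.48) requires the right-hand side of (15.41) to be at most $\eta_a\delta/a$. Condition (4) bounds it by $\delta/a$ instead.

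Second, (15.41) lacks a factor $d$. For $T=1$ without renormalization, its left-hand side is $\frac12\eta_a^2s_0^2d^{2-2/q}$, while its right-hand side is $\frac12(q-1)2^{q-2}\eta_a^2s_0^2d^{1-2/q}$.

Third, the term $\frac12\|\mathbf O_T\|_q^2$ in (15.51) leads to the coefficient $b^2/2$, as in (7), rather than $b$.

Making these three adjustments turns the tracking theorem into the statement that $\gamma\le1/(MT)$ implies (5) with $b^2/2$ as its first coefficient. Theorem 1 contains that statement for all $d$, $T$, $q$ and $r$. It relaxes the condition to $\gamma\le1$ and removes the last term.

The short proof also shows where the guarantee comes from. It uses nothing about the iterates except $\mathbf A_t\succeq0$, so Theorem 1 holds for any positive semi-definite allocations that satisfy (i) with positive definite $\boldsymbol\Delta_t$. The strength lies in (i) and in the fact that $\lambda_*$, as defined in [12], bounds the accumulated updates. This quantity may grow linearly with $T$, which should be kept in mind when reading either (4) or (7).

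## 6 Conclusion

The tracking bound of the mean-divergence model follows from the three-point identity, one explicit majorant and Hölder's inequality. The resulting bound holds for all learning rates and horizons, and involves neither condition numbers nor renormalizations. It recovers the inequality printed in [12] under an explicit additional condition, and some such condition is necessary.

Two questions remain. When $b$ is large and no renormalization occurs, our sufficient value of $\eta_aT$ for the printed constants is of order $bd$, while our counterexamples reach only order $\sqrt b\,d$. We have not closed this gap. It would also be useful to replace (i) by an assumption on the market alone, under which the choice of update would affect the guarantee.
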